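\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dH}{\mathbb{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\MP}{\mathrm{MP}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Positivity and rigidity of the tensorial free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tensorial free convolution $\oplus_p$ adds the free cumulants of tensors of order $p$. For $p>2$, it may turn two probability measures into a sequence which is not a moment sequence. We define it analytically, with no assumption on supports or moments, and ask which laws remain probability measures when any real multiple of the identity is added. We prove that they are exactly the laws whose $R$-transform of order $p$ is the usual $R$-transform of a probability measure. They form the largest class which is closed under $\oplus_p$ and contains the laws of the multiples of the identity. On this class, $\oplus_p$ is isomorphic to Voiculescu's free convolution.
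No open interval of multiples can be left out of this criterion, because every exponentially bounded real sequence becomes a moment sequence after adding a large enough multiple. We also determine the infinitely divisible laws. Finally, we show that for $k\geq3$ the addition of free cumulants does not preserve $k$-symmetric probability measures, which answers a question of Arizmendi.
\end{abstract}

\section{Introduction}

Voiculescu's free convolution $\boxplus$ gives the law of the sum of two free self-adjoint variables \cite{Voi}. It is computed by adding free cumulants \cite{NS}, and it is defined on all probability measures on the real line \cite{BV93}. This positivity is what allows one to study it with the tools of probability and complex analysis.

Free cumulants have recently been introduced for tensors in several settings \cite{KMW,BB,CGL}. Starting from the freeness of Bonnin and Bordenave \cite{BB} and from the moments of Gurau \cite{Gur}, Bonnin \cite{Bon} defined a free convolution $\oplus_p$ for tensors of even order $p$. Its semicircular and free Poisson laws are probability measures. In general, however, positivity fails in two ways. The moments of a single tensor need not be those of a probability measure, as Jerdee, Kunisky and Moore showed in order $3$ \cite{JKM}. Moreover, $\oplus_p$ can destroy positivity: an example in \cite{Bon}, credited there to a referee, is that $\delta_1\oplus_p\delta_{-1}$ has second moment $2-p$.

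We ask on which probability measures $\oplus_p$ can be used. The simplest test is to add a multiple of the identity, which is free from every tensor. For matrices this only translates the spectrum. We will see that for $p>2$ it is a strong constraint, and that two laws which pass this test can always be convolved. Our contributions are as follows.
\begin{itemize}
\item[-] We characterize the laws which stay positive after adding any real multiple of the identity.
\item[-] We deduce the largest $\oplus_p$-closed class containing the laws of these multiples.
\item[-] We prove that a large multiple of the identity makes any exponentially bounded real sequence positive, and we show that our assumptions are sharp.
\item[-] We give the L\'evy--Khintchine formula for $\oplus_p$.
\end{itemize}
Before stating the results, we recall the algebraic convolution and give its analytic version. Unless stated otherwise, $p\geq3$ is an integer and
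$$q:=p/2 .$$
Statements about sequences and measures hold for both parities of $p$. We interpret them in terms of tensors only when $p$ is even.

\paragraph{Algebraic convolution.}
The moment $m_n$ of a tensor is the sum of its normalized trace invariants over the connected rooted $p$-regular maps with $n$ vertices. Its free cumulant $\kappa_n$ is the corresponding sum of the cumulants of \cite{BB}. The same definitions apply to a distribution on trace maps, such as a large-dimensional limit. For even $p$, by \cite[Theorem 1]{Bon}, the series $M(z)=1+\sum_{n\geq1}m_nz^n$ and $C(z)=1+\sum_{n\geq1}\kappa_nz^n$ satisfy
\begin{equation}\label{eq:MC}
M(z)=C\bigl(zM(z)^q\bigr).
\end{equation}
We take \eqref{eq:MC} as the definition of the cumulants of order $p$ of any real sequence $a=(m_n(a))$ with $m_0=1$, and we set $R_a(w)=(C_a(w)-1)/w$. Order $2$ gives the usual free cumulants. The moments are exponentially bounded if and only if the cumulants are. The sequence $a\oplus_pb$ is defined by $R_{a\oplus_pb}=R_a+R_b$.

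We call a sequence \emph{positive} if it is the moment sequence of a probability measure on $\dR$. The law $\Delta_t$ is defined by $R_{\Delta_t}=t$. It is a dilated Fuss--Catalan law. For even $p$ it is the law of $t\cdot1_p$, where $1_p$ is the identity of \cite{Bon}.

\paragraph{Analytic convolution.}
An analytic treatment beyond exponentially bounded sequences is suggested at the end of \cite{Bon}. We model ours on \cite{BV93}. Let $\cM$ be the set of probability measures on $\dR$ and $\dH$ the upper half-plane. Powers and logarithms are principal unless stated otherwise. For $\mu\in\cM$ and $x\in\dH$, set
$$H_\mu(x):=\int\frac{x}{x-y}\,d\mu(y).$$
If $\mu$ has compact support, this is $M_\mu(1/x)$ for large $x$. Let $\Gamma_\beta:=\{z:|\Re z|<\Im z,\ |z|>\beta\}$. A function $\varphi$ is \emph{admissible} if it is holomorphic on some $\Gamma_\beta$ and $\varphi(z)=o(z)$ as $z\to\infty$ there. We identify two such functions if they agree on some $\Gamma_\beta$. For $p\geq2$, every $\mu\in\cM$ has a unique admissible function $\varphi=\varphi^{(p)}_\mu$ such that
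\begin{equation}\label{eq:def}
H_\mu\bigl(z\,c(z)^q\bigr)=c(z),\qquad\text{where }c(z):=1+\frac{\varphi(z)}z,
\end{equation}
on some $\Gamma_\beta$, and this function determines $\mu$ (Lemma \ref{lem:transform}). We call it the \emph{transform of order $p$} of $\mu$. It plays the role of $R_\mu(1/z)$, and $\varphi^{(2)}_\mu$ is the Voiculescu transform.

We say that $\mu\oplus_p\mu'$ \emph{exists} if $\varphi^{(p)}_\mu+\varphi^{(p)}_{\mu'}$ is the transform of order $p$ of a probability measure, which is then denoted $\mu\oplus_p\mu'$. For compactly supported laws, this means exactly that the algebraic convolution is positive. A class $\cC\subset\cM$ is \emph{$\oplus_p$-closed} if $\mu\oplus_p\mu'$ exists and belongs to $\cC$ for all $\mu,\mu'\in\cC$. The dilation $D_s\mu$ is the image of $\mu$ by $y\mapsto sy$.

\subsection{Main results}

We first construct a closed class. Let $\MP$ be the usual Mar\v{c}enko--Pastur law of parameter $1$.

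\begin{theorem}[A closed class]\label{thm:class}
For every $\nu\in\cM$, there is a unique $\Phi_p(\nu)\in\cM$ whose transform of order $p$ is $\varphi^{(2)}_\nu$. It has no atom outside $0$. The map $\Phi_p$ is injective, commutes with dilations, and satisfies
$$\Phi_p(\nu)\oplus_p\Phi_p(\nu')=\Phi_p(\nu\boxplus\nu').$$
If $p$ is even and $\nu$ has compact support, then $\Phi_p(\nu)=\nu\boxtimes\MP^{\boxtimes(q-1)}$.
\end{theorem}

We write $\cP_p:=\Phi_p(\cM)$. This class contains $\Delta_t=\Phi_p(\delta_t)$. For even $p$, the semicircular and free Poisson laws of \cite{Bon} are the images by $\Phi_p$ of the usual ones.

Theorem \ref{thm:class} is the easy direction, and the algebra behind it is known. For integer $q$, relation \eqref{eq:MC} is the $q$-fold iterate of the usual moment-cumulant relation, see Arizmendi \cite{Ari} and, for the free Bessel laws, \cite{BBCC}. A general theory of $\boxtimes$ with a measure on the whole line is given in \cite{AHK}.

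\paragraph{Rigidity.}
Our main result is the converse.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\varphi$ be admissible. Assume that $\varphi+t$ is the transform of order $p$ of a probability measure for all $t$ in a dense subset of $\dR$. Then $\varphi=\varphi^{(2)}_\nu$ for some $\nu\in\cM$. In particular, for $\mu\in\cM$,
$$\mu\oplus_p\Delta_t\text{ exists for all }t\in\dR\quad\Longleftrightarrow\quad\mu\in\cP_p .$$
\end{theorem}

\begin{corollary}[The largest class]\label{cor:max}
Let $\cC\subset\cM$ be $\oplus_p$-closed, and assume one of the following:
\begin{enumerate}[(i)]
\item $\cC$ contains $\Delta_t$ for all $t\in\dR$;
\item $\cC$ is invariant under all real dilations and contains a law with finite nonzero mean.
\end{enumerate}
Then $\cC\subset\cP_p$. The class $\cP_p$ is itself $\oplus_p$-closed and satisfies both conditions.
\end{corollary}

\begin{corollary}[Tensor distributions]\label{cor:tensor}
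Let $p\geq4$ be even, and let $a$ be a real distribution on the $p$-regular trace maps with exponentially bounded moments. The following are equivalent:
\begin{enumerate}[(i)]
\item the moment sequence of $a+t\cdot1_p$ is positive for every $t\in\dR$;
\item the $\kappa_n(a)$ are the usual free cumulants of a compactly supported probability measure.
\end{enumerate}
If $m_1(a)\neq0$, they are also equivalent to:
\begin{enumerate}
\item[(iii)] every real linear combination of free copies of $a$ has a positive moment sequence.
\end{enumerate}
\end{corollary}

Thus a tensor distribution satisfying (i) has the free cumulants of a bounded self-adjoint operator. We know of no earlier converse of this kind. The closest positivity results are in \cite{Ari}. They give convolution powers of $k$-symmetric measures and the convolution of the infinitely divisible ones. In our terms they concern $\oplus_{2k}$ on $[0,\infty)$, see Section \ref{sec:ksym}.

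\paragraph{Sharpness.}
Large multiples of the identity give no information in Theorem \ref{thm:rigid}.

\begin{theorem}[Large multiples of the identity]\label{thm:large}
Let $a$ be any exponentially bounded real sequence with $m_0(a)=1$. If $|t|$ is large enough, then $a\oplus_p\Delta_t$ is the moment sequence of a compactly supported probability measure. This measure is carried by $[0,\infty)$ for $t>0$ and by $(-\infty,0]$ for $t<0$.
\end{theorem}

This is false for $p=2$. It resembles the superconvergence of Bercovici and Voiculescu \cite{BV95}, with the identity in the role of the semicircular element.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item For every nonempty open interval $I$, there is a compactly supported $\mu\in\cM\setminus\cP_p$ such that $\mu\oplus_p\Delta_t$ exists for all $t\notin I$.
\item There is an $\oplus_p$-closed class of compactly supported symmetric laws which is invariant under real dilations and is not contained in $\cP_p$.
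\item There is a real sequence $a$, not exponentially bounded, such that the algebraic convolution $a\oplus_p\Delta_t$ is positive for all $t\in\dR$, but the $\kappa_n(a)$ are not the usual free cumulants of a probability measure.
\end{enumerate}
\end{theorem}

So density is needed in Theorem \ref{thm:rigid}, and the condition on the mean cannot be dropped from Corollary \ref{cor:max}. Part (iii) shows that rigidity does not follow formally from the Hankel inequalities.

\paragraph{Infinite divisibility and $k$-symmetric measures.}
We call $\mu\in\cM$ \emph{$\oplus_p$-infinitely divisible} if, for every $n\geq1$, the function $\varphi_\mu^{(p)}/n$ is the transform of order $p$ of a probability measure. These roots are not assumed to lie in $\cP_p$.

\begin{theorem}[L\'evy--Khintchine formula]\label{thm:LK}
A law $\mu\in\cM$ is $\oplus_p$-infinitely divisible if and only if $\mu=\Phi_p(\nu)$ with $\nu$ freely infinitely divisible. Equivalently,
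$$\varphi_\mu^{(p)}(z)=\gamma+\int\frac{1+yz}{z-y}\,d\rho(y)$$
for some $\gamma\in\dR$ and some finite positive measure $\rho$.
\end{theorem}

A probability measure on $\dC$ is \emph{$k$-symmetric} if it is carried by $\{z:z^k\geq0\}$ and is invariant under the rotation of angle $2\pi/k$. Arizmendi asked whether free additive convolution can be defined on these measures \cite[Section 7.3 of the arXiv version]{Ari}. With its usual meaning, the addition of free cumulants, it cannot.

\begin{proposition}\label{prop:ksym}
For every $k\geq3$, there are two compactly supported $k$-symmetric probability measures such that the sums of their usual free cumulants are not the free cumulants of a $k$-symmetric probability measure.
\end{proposition}

\subsection{Organization of the paper}

Section \ref{sec:transform} sets up the transform and proves Theorem \ref{thm:class}. Section \ref{sec:rigid} contains the proof of Theorem \ref{thm:rigid} and of its corollaries. Theorems \ref{thm:large} and \ref{thm:sharp} are proved in Section \ref{sec:sharp}, and Theorem \ref{thm:LK} and Proposition \ref{prop:ksym} in Section \ref{sec:last}.

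\section{Transforms in high order}\label{sec:transform}

\subsection{Basic properties}

For $\mu\in\cM$, let $F_\mu(x):=x/H_\mu(x)$ be the reciprocal Cauchy transform. We use the following standard facts \cite[Section 5]{BV93}. If $F:\dH\to\dH$ is holomorphic, then $F(x)/x$ has a nontangential limit at infinity. This limit is $1$ if and only if $F=F_\mu$ for some $\mu\in\cM$, and in that case $\Im F(x)\geq\Im x$. It follows that, for $x\in\dH$,
\begin{equation}\label{eq:bounds}
|H_\mu(x)|\leq\frac1{\sin(\arg x)},\qquad\text{and}\qquad H_\mu(x)\in\dR\ \Longrightarrow\ 0<H_\mu(x)\leq1 .
\end{equation}
In particular, $\log H_\mu$ and all powers of $H_\mu$ are holomorphic on $\dH$.

\begin{lemma}\label{lem:transform}
Let $p\geq2$ and $\mu\in\cM$.
\begin{enumerate}[(i)]
\item There is a unique admissible $\varphi$ satisfying \eqref{eq:def}, and it determines $\mu$.
\item We have $\varphi^{(p)}_{D_s\mu}(z)=s\varphi^{(p)}_\mu(z/s)$ for $s>0$, and $\varphi^{(p)}_{D_{-1}\mu}(z)=-\overline{\varphi^{(p)}_\mu(-\bar z)}$.
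\item If $\mu$ has a finite mean $m$, then $\varphi^{(p)}_\mu(z)\to m$ as $z\to\infty$ in $\Gamma_\beta$.
\item Let $a$ be a real exponentially bounded sequence. Then $\varphi^{(p)}_\mu(z)=R_a(1/z)$ if and only if $\mu$ has moments $m_n(a)$. In that case $\mu$ has compact support.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $f(x)=x/H_\mu(x)^q$ satisfies $f(x)/x\to1$ nontangentially, hence also $f'(x)\to1$ by Cauchy's estimates. It is therefore injective on the convex set $\{|\Re x|<3\Im x,\ \Im x>\beta'\}$ for large $\beta'$. By Rouch\'e's theorem on the discs $\{|x-z|<|z|/10\}$, the image of this set contains some $\Gamma_\beta$. The function $c=H_\mu\circ f^{-1}$ tends to $1$ and solves \eqref{eq:def}. Conversely, \eqref{eq:def} implies $f(zc^q)=z$, which gives uniqueness. Since \eqref{eq:def} prescribes $H_\mu$ on an open set, $\varphi$ determines $\mu$.

(ii) This follows from $H_{D_s\mu}(x)=H_\mu(x/s)$ and $H_{D_{-1}\mu}(x)=\overline{H_\mu(-\bar x)}$.

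(iii) With $x=zc(z)^q$, we have $\varphi(z)=\frac zx\int\frac{xy}{x-y}\,d\mu(y)$, and dominated convergence applies.

(iv) By \eqref{eq:MC}, the function $x\mapsto M_a(1/x)$ satisfies \eqref{eq:def} with $c(z)=C_a(1/z)$. So $\varphi_\mu^{(p)}(z)=R_a(1/z)$ if and only if $H_\mu(x)=M_a(1/x)$ for all large $x\in\dH$. By Stieltjes inversion, this holds if and only if $\mu$ has compact support and moments $m_n(a)$. Finally, a measure with exponentially bounded moments has compact support.
\end{proof}

Fix $\delta\in(0,1)$ with $q\arcsin\delta<\pi/4$. Suppose that $\varphi=\varphi^{(p)}_\mu$ is holomorphic on $\Gamma_\beta$ and that $|\varphi(z)|\leq\delta|z|$ there. Then $zc(z)^q\in\dH$ for all $z\in\Gamma_\beta$, so \eqref{eq:def} holds on the whole of $\Gamma_\beta$ by analytic continuation.

\begin{lemma}\label{lem:cont}
Let $\mu_n\in\cM$ have transforms $\varphi_n$ of order $p$, holomorphic on a common $\Gamma_\beta$, with $|\varphi_n(z)|\leq\delta|z|$. Assume that $\varphi_n$ converges locally uniformly to an admissible $\varphi$. Then $\varphi=\varphi^{(p)}_\mu$ for some $\mu\in\cM$, and $H_{\mu_n}\to H_\mu$ locally uniformly on $\dH$.
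\end{lemma}

\begin{proof}
Let $\mu$ be the vague limit of a subsequence. Along this subsequence $H_{\mu_n}\to H_\mu$ locally uniformly, so $H_\mu$ and $\varphi$ satisfy \eqref{eq:def}. Letting $z\to\infty$ along the imaginary axis gives $\mu(\dR)=1$. By Lemma \ref{lem:transform}(i), the limit does not depend on the subsequence.
\end{proof}

\subsection{A closed class}

We use the Denjoy--Wolff theorem in the way introduced by Belinschi and Bercovici \cite{BeB}. Let $\psi$ be a holomorphic self-map of $\dH$ which is not an automorphism. Its iterates converge to a constant $u\in\dH\cup\dR\cup\{\infty\}$. If $u\in\dH$, it is the unique fixed point of $\psi$. If $u=\infty$, then $\Im\psi(v)\geq\Im v$ for all $v\in\dH$.

\begin{proof}[Proof of Theorem \ref{thm:class}]
Let $F=F_\nu$. For $x\in\dH$, define
$$\psi_x(v):=x^{1/q}F(v)^{1-1/q},\qquad v\in\dH .$$
The argument of $\psi_x(v)$ stays in a compact subinterval of $(0,\pi)$ depending only on $x$. Hence the iterates of $\psi_x$ converge to some $u(x)\in\dH\cup\{0,\infty\}$.

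The value $\infty$ is excluded, because $|\psi_x(iy)|=O(y^{1-1/q})$ as $y\to\infty$. If $u(x)=0$, conjugating by $v\mapsto-1/v$ gives $|\psi_x(iy)|\leq y$ for all $y>0$. For small $y$, this contradicts $|\psi_x(iy)|\geq|x|^{1/q}y^{1-1/q}$. So $u(x)$ is the unique fixed point of $\psi_x$ in $\dH$. It is holomorphic in $x$, as the pointwise limit of the normal family $x\mapsto\psi_x^{\circ n}(i)$. Set
$$\widetilde F(x):=\frac{xF(u(x))}{u(x)}=x^{1-1/q}F(u(x))^{1/q}\in\dH .$$

Let $c(z)=1+\varphi^{(2)}_\nu(z)/z$, so that $F(zc(z))=z$. For large $z\in\Gamma_\beta$ and $x=zc(z)^q$, the point $zc(z)$ is fixed by $\psi_x$. Thus $u(x)=zc(z)$ and $x/\widetilde F(x)=c(z)$, which tends to $1$. It follows that $\widetilde F=F_\mu$ for some $\mu\in\cM$ and that \eqref{eq:def} holds. This defines $\Phi_p(\nu)=\mu$. Uniqueness, injectivity and compatibility with dilations follow from Lemma \ref{lem:transform}. The convolution identity follows from the additivity of $\varphi^{(2)}$ under $\boxplus$.

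The function $x/H_\mu(x)^q=F(u(x))$ maps $\dH$ to $\dH$ and is nontangentially equivalent to $x$ at infinity. Its imaginary part is therefore at least $\Im x$, and
$$|H_\mu(x)|\leq(|x|/\Im x)^{1/q}.$$
An atom at $y\neq0$ would make $|H_\mu(y+i\varepsilon)|$ of order $1/\varepsilon$, which is impossible since $q>1$.

Finally, let $\eta\in\cM$ have compact support and set $\eta'=\eta\boxtimes\MP$. The usual free cumulants of $\eta'$ are the moments of $\eta$ \cite[Lecture 12]{NS}, that is, $M_{\eta'}(z)=M_\eta(zM_{\eta'}(z))$. Hence $M_\eta=C(zM_\eta^j)$ implies $M_{\eta'}=C(zM_{\eta'}^{j+1})$. Induction from $\eta=\nu$ and $j=1$ gives the last claim.
\end{proof}

\section{Rigidity}\label{sec:rigid}

Let $\varphi$ satisfy the assumption of Theorem \ref{thm:rigid}. By Lemma \ref{lem:cont}, for every real $t$ there is $\mu_t\in\cM$ with transform $\varphi+t$. By the same lemma, the function
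$$H(x,t):=H_{\mu_t}(x)$$
and its derivative $\partial_xH$ are continuous on $\dH\times\dR$.

We must continue the inverse of $z\mapsto z+\varphi(z)$ to a self-map of $\dH$. Each $\mu_t$ will provide one piece of its graph. We first glue these pieces into a complex curve, using the characteristics of an evolution equation. We then prove that the curve has only one sheet.

\subsection{A Burgers equation}

\begin{lemma}\label{lem:burgers}
The function $H$ is of class $C^1$ on $\dH\times\dR$, and
\begin{equation}\label{eq:burgers}
\partial_tH+qH^{q-1}\partial_xH=\frac{H^q}x .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t_0$ and set $c(z,t)=1+(\varphi(z)+t)/z$. For large $\beta$, we have
$$H\bigl(zc(z,t)^q,t\bigr)=c(z,t),\qquad z\in\Gamma_\beta,\ |t-t_0|<1 .$$
Choose $z_0\in\Gamma_\beta$ at which the derivative of $z\mapsto zc(z,t_0)^q$ is not zero. By the implicit function theorem, $H$ is smooth on a neighborhood $V\times J$ of $(z_0c(z_0,t_0)^q,t_0)$. Differentiate in $t$ at fixed $z$. Since $\partial_t(zc^q)=qc^{q-1}$ and $\partial_tc=1/z=c^q/(zc^q)$, we obtain \eqref{eq:burgers} on $V\times J$. Therefore, for $x\in V$ and $t\in J$,
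$$H(x,t)-H(x,t_0)=\int_{t_0}^t\Bigl(\frac{H^q}x-qH^{q-1}\partial_xH\Bigr)(x,s)\,ds .$$
Both sides are holomorphic in $x\in\dH$, so the identity holds on $\dH\times J$. The integrand is continuous, which concludes the proof.
\end{proof}

Equations of this type go back to \cite{Voi}. For $q=2$, \eqref{eq:burgers} is the equation of the square Wishart process, see for instance \cite{EKS}. Here it will matter that the solution exists for all times, positive and negative.

On $\dH\times\dR$, define
$$A:=\log x-(q-1)\log H,\qquad B:=\log x-q\log H,\qquad u:=e^A,\qquad f:=e^B .$$
Then $\log x=qA-(q-1)B$ and $H=u/f$.

\begin{lemma}\label{lem:char}
Let $A_0,B_0,u_0$ be the values of $A,B,u$ at $(x_0,t_0)$. Let $J\ni t_0$ be an interval on which $u_0+t-t_0\neq0$, and let $\alpha(t)$ be the continuous logarithm of $u_0+t-t_0$ with $\alpha(t_0)=A_0$. Assume that
$$\theta(t):=q\Im\alpha(t)-(q-1)\Im B_0\in(0,\pi)\qquad\text{for all }t\in J,$$
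and set $x(t):=\exp\bigl(q\alpha(t)-(q-1)B_0\bigr)\in\dH$. Then, for all $t\in J$,
$$A(x(t),t)=\alpha(t)\qquad\text{and}\qquad B(x(t),t)=B_0 .$$
\end{lemma}

\begin{proof}
The set of $t\in J$ at which both equalities hold is closed and contains $t_0$. Let $t_1$ belong to it, and solve $\dot y=qH(y,t)^{q-1}$ near $t_1$ with $y(t_1)=x(t_1)$. Along this solution, \eqref{eq:burgers} gives
$$\frac d{dt}\log H=\frac{H^{q-1}}y=\frac1u,\qquad\frac d{dt}\log y=\frac qu .$$
Hence $\dot B=0$ and $\dot A=1/u$, that is, $\dot u=1$. So near $t_1$ we have $A(y(t),t)=\alpha(t)$ and $B(y(t),t)=B_0$, and consequently $y(t)=x(t)$. The set is thus also open.
\end{proof}

\begin{lemma}\label{lem:args}
On $\dH\times\dR$, we have $0<\Im A<\pi$ and $0<\Im B<\pi$.
\end{lemma}

\begin{proof}
In Lemma \ref{lem:char}, it cannot happen that $J$ is unbounded while $\theta$ stays in a compact subset of $(0,\pi)$. Indeed, $|H(x(t),t)|=|u_0+t-t_0|\,|e^{-B_0}|$ would be unbounded, whereas \eqref{eq:bounds} bounds it by $1/\sin\theta(t)$.

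Suppose that $u_0$ is real. On the half-line starting at $t_0$ along which $|u_0+t-t_0|$ grows, $\theta$ is constant and equal to $\arg x_0$. This has just been excluded. So $\Im A$ avoids $\pi\mathbb Z$. Since $\Im A(iy,0)\to\pi/2$ as $y\to\infty$, connectedness gives $0<\Im A<\pi$.

Consequently $\Im\alpha(t)=\arg(u_0+t-t_0)$ decreases from $\pi$ to $0$ as $t$ runs through $\dR$. If $\Im B_0<0$, then as $t$ goes from $t_0$ to $+\infty$, the angle $\theta(t)$ decreases from $\arg x_0$ to $-(q-1)\Im B_0>0$. If $\Im B_0>\pi$, then as $t$ goes from $t_0$ to $-\infty$, it increases from $\arg x_0$ to $q\pi-(q-1)\Im B_0<\pi$. Both cases are excluded, so $0\leq\Im B\leq\pi$. For fixed $t$, the function $\Im B$ is harmonic and tends to $\pi/2$ along the imaginary axis. The maximum principle makes both inequalities strict.
\end{proof}

\subsection{The curve of characteristics}

The quantities $u-t$ and $f$ are constant along the characteristics. By Lemma \ref{lem:args}, they lie in $\dH$. We define
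$$\iota_t(x):=\bigl(u(x,t)-t,\ f(x,t)\bigr)\in\dH^2,\qquad\Sigma:=\bigcup_{t\in\dR}\iota_t(\dH).$$
For a point $\sigma=(\zeta,\xi)\in\dH^2$, let
$$L_t(\sigma):=q\log(\zeta+t)-(q-1)\log\xi,\qquad U_t:=\{\sigma\in\dH^2:0<\Im L_t(\sigma)<\pi\},$$
and let $X_t:=\exp L_t$, a holomorphic map from $U_t$ to $\dH$.

\begin{lemma}\label{lem:curve}
The open sets $U_t$ cover $\dH^2$. We have $X_t\circ\iota_t=\mathrm{id}$ and
\begin{equation}\label{eq:chart}
\Sigma\cap U_t=\iota_t(\dH)=\{\sigma\in U_t:\iota_t(X_t(\sigma))=\sigma\}.
\end{equation}
The set $\Sigma$ is a closed one-dimensional complex submanifold of $\dH^2$, on which the coordinate $\zeta$ is nowhere locally constant. Moreover,
\begin{equation}\label{eq:Im}
\Im\xi\geq\Im\zeta\qquad\text{on }\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:args}, $A$ and $B$ are the principal logarithms of $u$ and $f$. So $L_t(\iota_t(x))=\log x$, which gives $\iota_t(\dH)\subset U_t$ and $X_t\circ\iota_t=\mathrm{id}$.

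Let $\sigma=\iota_{t_0}(x_0)$ belong to $U_t$. The function $s\mapsto\Im L_s(\sigma)$ is monotone, so it lies in $(0,\pi)$ for all $s$ between $t_0$ and $t$. Lemma \ref{lem:char} then gives $\iota_t(X_t(\sigma))=\sigma$. This proves \eqref{eq:chart}. In particular $\Sigma\cap U_t$ is closed in $U_t$. It is a submanifold parametrized by $\iota_t$, because $\iota_t$ has a holomorphic left inverse. On it, $\zeta=u(x,t)-t$ is a nonconstant holomorphic function of $x\in\dH$.

Given any $\sigma=(\zeta,\xi)\in\dH^2$, choose $t$ with $\arg(\zeta+t)=\arg\xi$. Then $\Im L_t(\sigma)=\arg\xi$, so $\sigma\in U_t$. Thus the $U_t$ cover $\dH^2$, and $\Sigma$ is a closed submanifold. If $\sigma\in\Sigma$, then for this $t$,
$$H(X_t(\sigma),t)=\frac{\zeta+t}\xi=\frac{\Im\zeta}{\Im\xi}$$
is real. It is at most $1$ by \eqref{eq:bounds}, which proves \eqref{eq:Im}.
\end{proof}

\subsection{The curve has one sheet}

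Let $\cD$ be the set of pairs $(\sigma,\sigma')\in\Sigma^2$ such that $\zeta(\sigma)=\zeta(\sigma')$ and either $\sigma\neq\sigma'$, or $\sigma=\sigma'$ is a critical point of $\zeta|_\Sigma$. Since $\zeta|_\Sigma$ is injective near a noncritical point, $\cD$ is closed in $\dH^4$. We want to prove that it is empty. We start with a region near infinity.

\begin{lemma}\label{lem:infinity}
For every compact $Q\subset\dH$, we have $\cD\cap(\lambda Q)^4=\emptyset$ for all large $\lambda$.
\end{lemma}

\begin{proof}
We first claim that if $\sigma_n\in\Sigma$, $\lambda_n\to\infty$ and $\sigma_n/\lambda_n\to(\zeta,\xi)\in\dH^2$, then $\xi=\zeta$. Choose $t$ with $(\zeta,\xi)\in U_t$. Since $L_{\lambda t}(\lambda\sigma)=L_t(\sigma)+\log\lambda$, relation \eqref{eq:chart} gives, for large $n$,
$$\sigma_n=\iota_{\lambda_nt}(\lambda_nx_n),\qquad x_n:=X_t(\sigma_n/\lambda_n)\longrightarrow x:=X_t(\zeta,\xi).$$
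The measure $D_{1/\lambda_n}\mu_{\lambda_nt}$ has transform $t+\varphi(\lambda_nz)/\lambda_n$, which tends to $t$. By Lemma \ref{lem:cont},
$$H(\lambda_nx_n,\lambda_nt)\longrightarrow h:=H_{\Delta_t}(x).$$
Therefore $\xi=x/h^q$ and $\zeta+t=\xi h$. By \eqref{eq:def} and analytic continuation, $H_{\Delta_t}(x)=1+tH_{\Delta_t}(x)^q/x$ on $\dH$. So $\xi h=\xi+t$, and the claim follows.

Now suppose that $(\sigma_n,\sigma_n')\in\cD\cap(\lambda_nQ)^4$ with $\lambda_n\to\infty$. By the claim, along a subsequence, $\sigma_n/\lambda_n$ and $\sigma_n'/\lambda_n$ converge to the same point $(\zeta,\zeta)$. This point belongs to $U_0$. Hence, for large $n$, we have $\sigma_n=\iota_0(\lambda_nx_n)$ and $\sigma_n'=\iota_0(\lambda_nx_n')$ with $x_n,x_n'\to\zeta$.

The functions $x\mapsto u(\lambda_nx,0)/\lambda_n$ converge locally uniformly to the identity. For large $n$, they are thus injective, with nonzero derivative, on a fixed disc around $\zeta$. So $\sigma_n=\sigma'_n$ and this point is not critical, a contradiction.
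\end{proof}

This does not yet exclude a second sheet, since $\xi$ could be much larger than $\zeta$ on it. We use a minimum principle to move any element of $\cD$ into the region covered by Lemma \ref{lem:infinity}.

\begin{lemma}\label{lem:empty}
The set $\cD$ is empty.
\end{lemma}

\begin{proof}
We write the points of $\cD$ as $(\zeta,\xi,\xi')$, where $\sigma=(\zeta,\xi)$ and $\sigma'=(\zeta,\xi')$.

\emph{Step 1: discs in $\cD$.} Through every point of $\cD$ passes a holomorphic disc, contained in $\cD$, on which $\zeta$ is not constant. Indeed, take local coordinates $s,s'$ on $\Sigma$, centered at $\sigma,\sigma'$, in which $\zeta-\zeta(\sigma)$ equals $s^j$ and $(s')^l$ respectively. If $\sigma\neq\sigma'$, use $(s,s')=(\tau^l,\tau^j)$ for small $\tau\in\dC$. If $\sigma=\sigma'$, take the same coordinate twice. Then $j\geq2$, and we use $(s,s')=(\tau,e^{2\pi i/j}\tau)$.

\emph{Step 2: a test function.} For $\lambda,r>0$, set
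$$g_\lambda(\zeta):=\log\Bigl|\frac{\zeta+i\lambda}{\zeta-i\lambda}\Bigr|,\qquad h_r(\xi):=\frac2\pi\arg\frac{r+\xi}{r-\xi}.$$
These functions are positive and harmonic on $\dH\setminus\{i\lambda\}$ and on $\dH$ respectively. For $\varepsilon>0$, the set $\{g_\lambda\geq\varepsilon\}$ is a compact disc in $\dH$. We have $h_r(\xi)\leq1$ if and only if $|\xi|\leq r$. Finally, at fixed points and as $\lambda,r\to\infty$,
$$\lambda g_\lambda(\zeta)\to2\Im\zeta,\qquad rh_r(\xi)\to\frac4\pi\Im\xi .$$
Suppose that $(\zeta_0,\xi_0,\xi_0')\in\cD$. Fix $N>(\Im\xi_0+\Im\xi_0')/\Im\zeta_0$ and define
$$W(\zeta,\xi,\xi'):=h_{N\lambda}(\xi)+h_{N\lambda}(\xi')-g_\lambda(\zeta).$$
For all large $\lambda$, we have $g_\lambda(\zeta_0)<1$ and $W_0:=W(\zeta_0,\xi_0,\xi_0')<0$. For such a $\lambda$, consider the nonempty set
$$E:=\{(\zeta,\xi,\xi')\in\cD:\ g_\lambda(\zeta)\leq1,\ W\leq W_0\}.$$
On $E$, we have $|W_0|\leq g_\lambda(\zeta)\leq1$ and $|\xi|,|\xi'|\leq N\lambda$. Together with \eqref{eq:Im} and the closedness of $\cD$, this shows that $E$ is compact.

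\emph{Step 3: the minimum principle.} Among the minimizers of $W$ on $E$, choose one at which $g_\lambda(\zeta)$ is largest. Suppose that $g_\lambda(\zeta)<1$ there. Take a disc through this point as in Step 1, small enough that $g_\lambda<1$ on it. Any point of the disc with a smaller value of $W$ would belong to $E$. So the restriction of $W$ to the disc, which is harmonic, has a minimum at the center and is constant. The disc then consists of minimizers. But $\zeta$ is open on the disc and $g_\lambda$ has no local maximum away from $i\lambda$, which contradicts our choice.

Hence, for every large $\lambda$, there is a point of $\cD$ with
$$g_1(\zeta/\lambda)=g_\lambda(\zeta)=1,\qquad|\xi|,|\xi'|\leq N\lambda,\qquad\Im\xi,\Im\xi'\geq\Im\zeta .$$
So $\zeta/\lambda$, $\xi/\lambda$ and $\xi'/\lambda$ lie in a compact subset of $\dH$ independent of $\lambda$. This contradicts Lemma \ref{lem:infinity}.
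\end{proof}

\subsection{Proof of the rigidity theorem and its corollaries}

We need Rad\'o's theorem \cite[Chapter 12]{Rud}: a continuous function on a planar domain which is holomorphic outside its zero set is holomorphic.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
By Lemma \ref{lem:empty}, $\zeta|_\Sigma$ is injective and has no critical point. So $\Sigma$ is the graph of a holomorphic function $F:V\to\dH$ on a nonempty open set $V\subset\dH$.

Since $\Sigma$ is closed in $\dH^2$ and satisfies \eqref{eq:Im}, we have $F(\zeta)\to\infty$ whenever $\zeta\in V$ tends to a point of $\dH\setminus V$. Thus $1/F$, extended by $0$, is continuous on $\dH$. By Rad\'o's theorem it is holomorphic. Its imaginary part is negative on $V$ and zero elsewhere, so the maximum principle forces $V=\dH$.

For large $z\in\Gamma_\beta$, relation \eqref{eq:def} gives $\iota_0(zc(z)^q)=(zc(z),z)$. In other words,
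$$F\bigl(z+\varphi(z)\bigr)=z .$$
The nontangential limit of $F(\zeta)/\zeta$ at infinity is therefore $1$. Hence $F=F_\nu$ for some $\nu\in\cM$, and $\varphi=\varphi^{(2)}_\nu$. The equivalence in the theorem follows from this and from Theorem \ref{thm:class}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:max}]
Case (i) is immediate from Theorem \ref{thm:rigid}. In case (ii), let $\mu\in\cC$, let $\eta\in\cC$ have mean $m\neq0$, and let $t\neq0$. The convolution of $\mu$ with $n$ copies of $D_{t/(nm)}\eta$ exists. Its transform is
$$\varphi_\mu^{(p)}+n\,\varphi^{(p)}_{D_{t/(nm)}\eta}.$$
By Lemma \ref{lem:transform}(ii) and (iii), this converges to $\varphi^{(p)}_\mu+t$ uniformly on some $\Gamma_\beta$. After enlarging $\beta$, Lemma \ref{lem:cont} shows that $\mu\oplus_p\Delta_t$ exists. So $\mu\in\cP_p$. The last assertion follows from Theorem \ref{thm:class}, since $\Delta_1$ has mean $1$.
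\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tensor}]
The moment sequence of $a+t\cdot1_p$ is $a\oplus_p\Delta_t$ \cite[Section 4]{Bon}. The equivalence of (i) and (ii) follows from Theorems \ref{thm:class} and \ref{thm:rigid} with $\varphi(z)=R_a(1/z)$, using Lemma \ref{lem:transform}(iv) in orders $p$ and $2$.

Mixed cumulants of free tensors of even order vanish \cite{BB}. So a linear combination of free copies of $a$ with coefficients $s_i$ has cumulants $\sum_is_i^n\kappa_n(a)$. Hence (ii) implies (iii) by Theorem \ref{thm:class}. Conversely, under (iii), the laws of these combinations form an $\oplus_p$-closed class invariant under dilations. If $m_1(a)\neq0$, Corollary \ref{cor:max} gives (ii).
\end{proof}

\section{Positive laws outside the class}\label{sec:sharp}

We will recognize positivity with the following classical criterion.

\begin{lemma}\label{lem:stieltjes}
Let $M$ be a convergent real power series with $M(0)=1$. Assume that $M(1/x)$ extends to a holomorphic function $H$ on $\dC\setminus[0,\infty)$, with $\Im H\leq0$ on $\dH$ and $H>0$ on $(-\infty,0)$. Then $M$ is the moment series of a probability measure with compact support in $[0,\infty)$.
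\end{lemma}

\begin{proof}
The Nevanlinna representation gives $H(x)=1+\int(x-y)^{-1}d\tau(y)$, where $\tau$ is a finite positive measure with compact support in $[0,\infty)$. Letting $x\uparrow0$ gives $s:=\int y^{-1}d\tau(y)\leq1$. Then $H=H_\mu$ for $\mu=y^{-1}\tau+(1-s)\delta_0$.
\end{proof}

\subsection{Large multiples of the identity}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Put $\varepsilon=1/t$. The dilation of $a\oplus_p\Delta_t$ by $\varepsilon$ has cumulant series
$$C_\varepsilon(w)=w+C_a(\varepsilon w).$$
It suffices to show that, for small $|\varepsilon|$, the corresponding moment series $M_\varepsilon$ satisfies the assumptions of Lemma \ref{lem:stieltjes}. We reduce to $\varepsilon=0$ by a change of variable.

For $\varepsilon=0$ we have the Fuss--Catalan law $\Delta_1$, which is carried by an interval $[0,L]$ \cite{BBCC}. Set
$$v(x):=H_{\Delta_1}(x)-1=\int\frac y{x-y}\,d\Delta_1(y),\qquad x\in\dC\setminus[0,\infty).$$
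Then $\Im v<0$ on $\dH$, $-1<v<0$ on $(-\infty,0)$, and $xv=(1+v)^q$. The function $v$ is bounded. Indeed, $|v|\leq1$ for $|x|\geq2L$, while $|1+v|^q\leq2L|v|$ for $|x|\leq2L$, and $q>1$. Fix $r>\max\{\sup|v|,\,1/(q-1)\}$.

Let $\mathcal A$ be the real Banach algebra of functions which are continuous on $\{|w|\leq2r\}$, holomorphic inside, and real on the real diameter. We look for $(S,\gamma)\in\mathcal A\times\dR$ such that
\begin{equation}\label{eq:ift}
C_\varepsilon\bigl(we^{qS(w)-\gamma}\bigr)-(1+w)e^{S(w)}=0 .
\end{equation}
Near the origin, the left side is a $C^1$ function of $(\varepsilon,S,\gamma)$ with values in $\mathcal A$. It vanishes at the origin, where its differential in $(S,\gamma)$ is
$$(S,\gamma)\longmapsto\bigl((q-1)w-1\bigr)S(w)-\gamma w .$$
This is an isomorphism from $\mathcal A\times\dR$ onto $\mathcal A$: evaluation at the interior point $w=1/(q-1)$ determines $\gamma$, and division then determines $S$. By the implicit function theorem, \eqref{eq:ift} has a solution for small $|\varepsilon|$, which tends to $(0,0)$ with $\varepsilon$. Taking $w=0$ gives $S(0)=0$.

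Let $\chi(w)=(1+w)e^{S(w)}$. For small $|\varepsilon|$, we have $\Re\chi'>0$ on $\{|w|\leq r\}$. Integrating along vertical segments shows that $\Im\chi(w)$ has the sign of $\Im w$ on this disc. Define
$$H(x):=\chi\bigl(v(e^{-\gamma}x)\bigr).$$
Then $\Im H<0$ on $\dH$ and $H>0$ on $(-\infty,0)$. Moreover $H$ is holomorphic near infinity, with value $1$ there. For large $x$ and $w=v(e^{-\gamma}x)$, we have $(1+w)^q=e^{-\gamma}xw$, hence $H(x)^q/x=we^{qS(w)-\gamma}$. So \eqref{eq:ift} reads $H=C_\varepsilon(H^q/x)$. By \eqref{eq:MC}, $H(x)=M_\varepsilon(1/x)$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}[Proof of (i)]
Apply Theorem \ref{thm:large} to the sequence with $R$-transform $-w$. There is $t_*$ such that $s-w$ is the $R$-transform of a positive sequence whenever $|s|\geq t_*$. By dilation, the same holds for $s-\varepsilon^2w$ whenever $|s|\geq\varepsilon t_*$.

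Choose $t_0\in I\setminus\{0\}$, and then $\varepsilon>0$ such that $(t_0-\varepsilon t_*,t_0+\varepsilon t_*)\subset I\setminus\{0\}$. There is a compactly supported law $\mu$ with $R_\mu(w)=-t_0-\varepsilon^2w$, and $\mu\oplus_p\Delta_t$ exists for all $t\notin I$. If $\mu=\Phi_p(\nu)$, then $\nu$ has variance $-\varepsilon^2$ by Lemma \ref{lem:transform}(iv), which is impossible.
\end{proof}

For (ii) we use polynomial $R$-transforms of degree three. Their positivity in order $2$ was studied by Chistyakov and G\"otze \cite{CG}.

\begin{proof}[Proof of (ii)]
Consider the $R$-transforms
$$R(w)=sw-bw^3,\qquad s\geq0,\quad0\leq b\leq s^2/6 .$$
This family is stable under sums and real dilations. We show that each member defines a symmetric probability measure in order $p$. The case $b=0$ is covered by Theorem \ref{thm:class}, so we may assume that $s=1$ and $0<b\leq1/6$.

Put $P(w)=1+w-bw^2$. By \eqref{eq:MC}, $M(z)=\widetilde M(z^2)$, where $\widetilde M(z)=P(z\widetilde M(z)^p)$. It suffices to apply Lemma \ref{lem:stieltjes} to $\widetilde M$ and to take the symmetric square root of the resulting measure. We have $\widetilde M(1/x)=P(w(x))$, where $w(x)\sim1/x$ is the inverse near $0$ of the rational function
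$$K(w)=\frac{P(w)^p}w,\qquad K'(w)=-\frac{P(w)^{p-1}}{w^2}\Bigl((2p-1)bw^2-(p-1)w+1\Bigr).$$
The last factor has two positive roots, because $b<1/5\leq(p-1)^2/(4(2p-1))$. So all the critical values of $K$ are real or infinite, and $w(x)$ continues holomorphically to both half-planes. If $w_0$ is the negative zero of $P$, then $K$ is a diffeomorphism from $(w_0,0)$ onto $(-\infty,0)$. Hence $w(x)$ also continues across $(-\infty,0)$, with $P(w(x))>0$ there.

The set $w(\dH)$ is a connected component of $K^{-1}(\dH)$. It avoids $\dR$, so it lies in the lower half-plane. On the half-line $\ell=\{1/(2b)-iy:y>0\}$, the polynomial $P$ is positive, so $K(\ell)\subset\dH$. If $\ell$ met $w(\dH)$, it would be contained in it. This is impossible, since $K\to\infty$ at the far end of $\ell$, whereas $w(x)\to0$ as $x\to\infty$. Therefore $\Re w(x)<1/(2b)$ on $\dH$, and
$$\Im P(w(x))=\Im w(x)\,\bigl(1-2b\Re w(x)\bigr)<0 .$$
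Lemma \ref{lem:stieltjes} applies.

It remains to see that $w-w^3/6$ is not the usual $R$-transform of a law $\nu$. The derivative of $1/w+w-w^3/6$ is at most $1-\sqrt2<0$ on $(0,\infty)$. So this function is an analytic diffeomorphism from $(0,\infty)$ onto $\dR$. Its inverse would continue the Cauchy transform of $\nu$, with real values, across the whole real line. Stieltjes inversion would give $\nu=0$.
\end{proof}

\begin{proof}[Proof of (iii)]
We take $\kappa_2(a)=1$ and all odd cumulants equal to zero, and we choose the other cumulants inductively. Let $m_n(t)=m_n(a\oplus_p\Delta_t)$ and $d_n(t)=\det(m_{i+j}(t))_{0\leq i,j\leq n}$.

By Theorem \ref{thm:class}, every law in $\cP_p$ other than $\delta_0$ has infinite support, and so has positive Hankel determinants. The polynomial $m_n(t)$ has leading term $m_n(\Delta_1)t^n$. Hence $d_n$ has degree $n(n+1)$ and a positive leading coefficient, whatever the cumulants are. Since $\kappa_{2n}$ occurs only in the entry $m_{2n}$, with coefficient $1$, we have
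$$d_n(t)=\kappa_{2n}\,d_{n-1}(t)+e_n(t),$$
where $e_n$ depends only on the lower cumulants. If $d_{n-1}>0$ on $\dR$, then $e_n/d_{n-1}$ is continuous and tends to $+\infty$ at $\pm\infty$. So the values of $\kappa_{2n}$ for which $d_n>0$ on $\dR$ form a nonempty open half-line.

For $\kappa_4=-1$, the moments $m_0(t),\dots,m_4(t)$ are those of $\Phi_p\bigl(\frac12(\delta_{t-1}+\delta_{t+1})\bigr)$. So $d_1$ and $d_2$ are positive on $\dR$. We may therefore choose $\kappa_4<-1$ with the same property, and then $\kappa_6,\kappa_8,\dots$ so that every $d_n$ is positive on $\dR$. By Hamburger's theorem, $a\oplus_p\Delta_t$ is positive for every $t$.

A law with these usual free cumulants would have second moment $1$ and fourth moment $2+\kappa_4<1$, which is impossible. By Theorem \ref{thm:rigid} and Lemma \ref{lem:transform}(iv), $a$ is not exponentially bounded.
\end{proof}

\section{Infinite divisibility and $k$-symmetric measures}\label{sec:last}

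\subsection{The L\'evy--Khintchine formula}

We use \cite[Theorem 5.10]{BV93}. An admissible function is the Voiculescu transform of a freely infinitely divisible law if and only if it extends holomorphically to $\dH$ with nonpositive imaginary part. These functions are exactly those with the integral representation of Theorem \ref{thm:LK}.

\begin{proof}[Proof of Theorem \ref{thm:LK}]
If $\nu$ is freely infinitely divisible, then the laws $\Phi_p(\nu^{\boxplus1/n})$ are roots of $\Phi_p(\nu)$.

Conversely, let $\varphi=\varphi^{(p)}_\mu$, and let $\mu_n\in\cM$ have transform $\varphi/n$. Set
$$N_n(x):=nx\bigl(H_{\mu_n}(x)-1\bigr)=n\int\Bigl(y+\frac{y^2}{x-y}\Bigr)d\mu_n(y).$$
This function is holomorphic on $\dH$, with $\Im N_n\leq0$. Choose $\beta$ such that $|\varphi(z)|\leq\delta|z|$ on $\Gamma_\beta$. For $z\in\Gamma_\beta$, the points $x_n=z\bigl(1+\varphi(z)/(nz)\bigr)^q$ tend to $z$, and \eqref{eq:def} gives
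$$N_n(x_n)=\frac{x_n}z\,\varphi(z)\longrightarrow\varphi(z).$$
By Montel's theorem, a subsequence of $(N_n)$ converges locally uniformly on $\dH$, and the last display excludes the limit $\infty$. The limit extends $\varphi$ and has nonpositive imaginary part. So $\varphi=\varphi^{(2)}_\nu$ with $\nu$ freely infinitely divisible.
\end{proof}

\subsection{Measures with $k$-symmetry}\label{sec:ksym}

The map $z\mapsto z^k$ identifies the $k$-symmetric probability measures with the probability measures on $[0,\infty)$. The moment series and the usual cumulant series of a $k$-symmetric measure have the form $\widetilde M(z^k)$ and $\widetilde C(z^k)$. The usual moment-cumulant relation becomes $\widetilde M(z)=\widetilde C(z\widetilde M(z)^k)$, see \cite{Ari}. So the addition of free cumulants of $k$-symmetric measures corresponds to $\oplus_{2k}$ on their images.

\begin{proof}[Proof of Proposition \ref{prop:ksym}]
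Take $p=2k$. For $t>0$, both $\delta_1$ and $\Delta_t$ have compact support in $[0,\infty)$. We show that $a_t:=\delta_1\oplus_p\Delta_t$ is not positive for small $t>0$.

Let $\ell_t$ be the linear form on polynomials with $\ell_t(x^n)=m_n(a_t)$, and let $H(x,t)=M_{a_t}(1/x)$. For large $|x|$ and bounded $t$, differentiating \eqref{eq:def} as in Lemma \ref{lem:burgers} gives \eqref{eq:burgers}, that is, $\partial_t(H/x)=-\partial_x(H^k/x)$. We have $\ell_t(P)=\frac1{2\pi i}\oint P(x)H(x,t)\,dx/x$ on a large circle, and $H(x,0)=x/(x-1)$. Integrating by parts, we get for $j\geq1$
$$\frac d{dt}\Big|_{t=0}\ell_t\bigl((x-1)^j\bigr)=\frac j{2\pi i}\oint(x-1)^{j-1-k}x^{k-1}\,dx=j\binom{k-1}{j-1}.$$
This vanishes for $j>k$, and $2k-2>k$ since $k\geq3$. Hence
$$\ell_t\Bigl(\bigl((x-1)-(x-1)^{k-1}\bigr)^2\Bigr)=\bigl(2(k-1)-2k\bigr)t+O(t^2)=-2t+O(t^2),$$
which is negative for small $t>0$.
\end{proof}

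\begin{remark}
By \eqref{eq:MC}, the map $y\mapsto y^2$ turns $\oplus_p$ on compactly supported symmetric laws into $\oplus_{2p}$ on $[0,\infty)$. The proof above, with $k=p$, shows that $\frac12(\delta_{-1}+\delta_1)$ cannot be convolved with a small semicircular law of order $p\geq3$. So the class of all symmetric laws is not $\oplus_p$-closed. On the other hand, Theorem \ref{thm:sharp}(ii) gives a closed class of symmetric laws which is not contained in $\cP_p$. We have not classified the closed classes that consist of centered laws.
\end{remark}

\end{document}
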